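\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\rd}{{\rm d}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}

\begin{document}

\title{A Short Proof of the Expected Queue Length Formula for Bulk Service on Blockchains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\baselineskip 18pt
\begin{abstract}
This paper gives a short proof of Seo and Kim's contour integral formula for the expected queue length in the M/G\textsuperscript{$K$}/1 blockchain queue, together with the accompanying count of zeros. As in their work, the load is less than one and the block generation time has a finite exponential moment. We follow the queue between two successive blocks that leave it empty. A telescoping sum over this cycle and the count of zeros reduce the result to Cauchy's integral formula. No stationary equation is solved, no formula in the roots is derived, and no identity of Kac, Spitzer, or Pollaczek is used.

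\vspace*{3mm}
\noindent
{\sc Keywords:} Queueing; Blockchain; M/G\textsuperscript{$K$}/1 queue; Contour integral; Regenerative cycle
\end{abstract}

\section{Introduction}\label{sec:intro}

A public blockchain confirms transactions in blocks of limited capacity. Requests that do not fit remain in the mempool, and users offer fees to shorten their stay. To explain these fees, one needs to know how the backlog depends on demand and on the distribution of the time between blocks.

\cite{seo2026} model the mempool as an M/G\textsuperscript{$K$}/1 queue. Their main result, Proposition~1 of that paper, concerns a stable queue whose block generation time has a finite exponential moment. It locates the roots of the characteristic equation and expresses the expected queue length through one contour integral. Their formulas for waiting times and equilibrium bids are derived from it. Our purpose is to prove the whole proposition by a simpler argument. The result has a long prehistory, which we describe first.

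\noindent
{\bf Root based approach.} The classical treatment of bulk service goes back to \cite{crommelin1932} and \cite{bailey1954}. The stationary generating function has a polynomial numerator with $K$ unknown coefficients, and these are determined by the $K$ characteristic roots in the closed unit disk and a normalization. \cite{oblakova2019} convert the resulting expression for the mean into a contour integral, and this is the method that \cite{seo2026} follow. \cite{janssen2015} pass from the roots to an integral for the entire generating function by integrating around a branch cut. The integral in our Proposition~\ref{prop:main} appears there as the mean of the discrete-time bulk service queue. See also \cite{janssen2018} and \cite{boon2019}.

\noindent
{\bf Random walk approach.} Integrals of this type originate with \cite{pollaczek1930}. They can also be reached through fluctuation theory, because the stationary backlog just after a block is distributed as the maximum of a random walk. The mean of this maximum is given by the formula of \cite{kac1954}, and its distribution by the identity of \cite{spitzer1956} or by Wiener--Hopf factorization \citep{smith1953}. Textbook accounts are \cite{feller1971} and \cite{asmussen2003}.

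To obtain the full proposition, either approach must also count the roots and pass from block epochs to continuous time. Our observation is that these two steps already contain nearly all of the proof. The passage to continuous time produces the logarithmic derivative $H'(1)/H(1)$ of a power series $H$ attached to one regenerative cycle. The count of roots shows that $H$ has no zero on or inside the contour. The desired integral is then Cauchy's formula for $H'/H$, and $H$ never has to be computed.

The ingredients are classical. The telescoping identity \eqref{eq:factor} below is a form of the identity of \cite{wald1944}. It is the starting point of Chapter~XVIII of \cite{feller1971}, where it leads to the Wiener--Hopf factorization, and that treatment is the closest to ours. Comparing the number of roots with the degree of a polynomial is the idea of Crommelin and Bailey. Our contribution is only the short route through these ingredients.

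Section~\ref{sec:model} fixes the model and the assumptions. Section~\ref{sec:analysis} contains the proof and a comparison with earlier ones. Closing remarks are in Section~\ref{sec:conclusion}.

\section{The Model}\label{sec:model}

Transactions arrive according to a Poisson process of rate $\lambda>0$. Blocks are generated at times $0=T_0<T_1<\cdots$. The gaps $T_k-T_{k-1}$ are independent copies of a positive random variable $B$ with mean $\mu$ and variance $\sigma^2$, and they are independent of the arrivals. A block removes $K\geq 1$ transactions, or all of them if fewer are waiting. Let $N(t)$ be the queue length, taken to be right-continuous, and let $A_k$ be the number of arrivals in $(T_{k-1},T_k]$. Then
$$
N(T_k)=\big(N(T_{k-1})+A_k-K\big)^+ .
$$

Two assumptions are in force throughout:
\begin{equation}\label{eq:assume}
\rho:=\frac{\lambda\mu}{K}<1,
\qquad
r_0:=\sup\Big\{r\geq 1:\ \bbE\big[e^{\lambda(r-1)B}\big]<\infty\Big\}>1 .
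\end{equation}
The second says that $B$ has a finite exponential moment. With $\beta(t)=\bbE[e^{-tB}]$, the functions
$$
\alpha(z)=\bbE\big[z^{A_1}\big]=\beta(\lambda(1-z)),
\qquad
D(z)=z^K-\alpha(z)
$$
are analytic for $|z|<r_0$. The second assumption is implicit in \cite{seo2026}, whose statement evaluates $D$ at a real point greater than 1. Note that
\begin{equation}\label{eq:at1}
D(1)=0,\qquad D'(1)=K(1-\rho)>0,
\end{equation}
so $D(r)>0$ for all $r>1$ close enough to 1.

Let $\pi_n$ be the long-run fraction of time during which $N(t)=n$. The expected queue length is $Q(\rho)=\sum_n n\pi_n$. We show below that $\pi_n$ exists. If $B$ has a density, as in \cite{seo2026}, then $\pi_n$ also equals $\lim_{t\to\infty}\bbP(N(t)=n)$, so our $Q(\rho)$ agrees with theirs. A density is not needed for anything else.

\section{Steady State Analysis}\label{sec:analysis}

\subsection{Limiting Distribution}

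Start with $N(0)=0$ and define
$$
S_k=A_1+\cdots+A_k-kK,\qquad \tau=\min\{k\geq 1: S_k\leq 0\},
$$
where $S_0=0$. Then $N(T_k)=S_k$ for $k<\tau$, and block $\tau$ is the first to leave the queue empty. At time $T_\tau$ the process starts afresh, so it is regenerative with cycle $[0,T_\tau)$. Since $S_k\to-\infty$ by the law of large numbers, such a block occurs almost surely from any initial state.

We use the standard limit theorem for regenerative processes \citep[Chapter~VI, Theorems~1.2 and~3.1]{asmussen2003}. For a right-continuous, integer-valued regenerative process whose cycle length $T_\tau$ has a finite mean, it states that the long-run fractions exist almost surely and are given by
\begin{equation}\label{eq:regen}
\pi_n=\frac{1}{\bbE[T_\tau]}\,\bbE\int_0^{T_\tau}{\bf 1}\{N(t)=n\}\,\rd t ,
\end{equation}
and that $\bbP(N(t)=n)\to\pi_n$ if $T_\tau$ is also nonlattice. The last condition holds when $B$ has a density, for then none of $T_1,T_2,\ldots$ has an atom, and hence $T_\tau$ has none.

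All that we need to know about the cycle is recorded in
$$
H(z)=\bbE\sum_{k=0}^{\tau-1}z^{S_k}.
$$
This is a power series with nonnegative coefficients, because $S_k\geq 0$ for $k<\tau$.

\begin{lem}\label{lem:cycle}
Assume \eqref{eq:assume}, and let $r\in(1,r_0)$ satisfy $D(r)>0$. Then $H$ is analytic in a neighborhood of the disk $|z|\leq r$, and on this disk $HD$ equals a nonzero polynomial $p$ of degree at most $K$. Moreover,
\begin{equation}\label{eq:mean}
Q(\rho)=\frac{H'(1)}{H(1)}+\frac{\rho K}{2}\left(1+\frac{\sigma^2}{\mu^2}\right).
\end{equation}
\end{lem}

\begin{proof}
Since $\alpha(r)<r^K$, we have
$$
H(r)\leq\sum_{k=0}^\infty\bbE\big[r^{S_k}\big]=\sum_{k=0}^\infty\left(\frac{\alpha(r)}{r^K}\right)^k<\infty .
$$
The same holds for a slightly larger $r$. This gives the analyticity of $H$ and the absolute convergence of the sums below.

The variable $A_{k+1}$ is independent of $(S_k,{\bf 1}\{\tau>k\})$, and $S_k+A_{k+1}=K+S_{k+1}$. Hence
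\begin{equation}\label{eq:factor}
H(z)D(z)=\bbE\sum_{k=0}^{\tau-1}\left(z^{K+S_k}-z^{K+S_{k+1}}\right)=z^K-\bbE\big[z^{K+S_\tau}\big]=:p(z).
\end{equation}
The exponent $K+S_\tau$ is the number of transactions in block $\tau$, so it lies in $\{0,\ldots,K\}$. Thus $p$ is a polynomial of degree at most $K$, and $p(r)=H(r)D(r)>0$.

The cycle is the union of the intervals $[T_k,T_{k+1})$ with $k<\tau$. Given the past up to $T_k$, such an interval has expected length $\mu$, and the expected integral of $N$ over it is
$$
\mu S_k+\bbE\int_0^B\lambda x\,\rd x=\mu S_k+\frac{\lambda}{2}\bbE[B^2].
$$
We sum over $k<\tau$, using $H(1)=\bbE[\tau]$ and $H'(1)=\bbE\sum_{k<\tau}S_k$, to get
$$
\bbE[T_\tau]=\mu H(1)<\infty,\qquad
\bbE\int_0^{T_\tau}N(t)\,\rd t=\mu H'(1)+\frac{\lambda}{2}\bbE[B^2]\,H(1).
$$
By \eqref{eq:regen}, $Q(\rho)$ is the second quantity divided by the first. As $\lambda\mu=\rho K$ and $\bbE[B^2]=\mu^2+\sigma^2$, this is \eqref{eq:mean}.
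\end{proof}

\subsection{Expected Queue Length}

We can now prove Proposition~1 of \cite{seo2026}. Zeros are always counted with multiplicity.

\begin{prop}\label{prop:main}
Assume \eqref{eq:assume}. Then $D$ has exactly $K-1$ zeros in $|z|<1$, and for all sufficiently small $\varepsilon>0$ it has no zero in the annulus $1<|z|\leq 1+\varepsilon$. For every $\varepsilon\in(0,r_0-1)$ such that this annulus contains no zero of $D$,
$$
Q(\rho)=\frac{1}{2\pi}\int_{-\pi}^{\pi}\frac{D'(z(\varphi))}{D(z(\varphi))}\frac{z(\varphi)}{1-z(\varphi)}\,\rd\varphi+\frac{\rho K}{2}\left(1+\frac{\sigma^2}{\mu^2}\right),
\qquad z(\varphi)=(1+\varepsilon)e^{i\varphi}.
$$
\end{prop}

\begin{proof}
Fix $r=1+\varepsilon<r_0$ such that $D>0$ on the real interval $(1,r]$. By \eqref{eq:at1}, all small $\varepsilon$ qualify. By continuity, so does every $\varepsilon$ whose annulus contains no zero.

The function $\alpha(x)=\bbE[e^{\lambda(x-1)B}]$ is strictly increasing for real $x$. Therefore
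$$
|\alpha(z)|\leq\alpha({\rm Re}\,z)\leq\alpha(|z|)\leq|z|^K\qquad\text{for }1\leq|z|\leq r,
$$
where the second inequality is strict unless $z=|z|$ and the third is strict unless $|z|=1$. So the only zero of $D$ in $1\leq|z|\leq r$ is $z=1$, which is simple by \eqref{eq:at1}. Rouch\'e's theorem states that if $f$ and $g$ are analytic near a closed disk and $|g|<|f|$ on its boundary, then $f$ and $f-g$ have equally many zeros inside. With $f=z^K$ and $g=\alpha$, it shows that $D$ has $K$ zeros in $|z|<r$. Exactly $K-1$ of them therefore lie in $|z|<1$.

By Lemma~\ref{lem:cycle}, these $K$ zeros are zeros of $p=HD$. A nonzero polynomial of degree at most $K$ has room for no more. Hence \emph{$H$ has no zero in $|z|\leq r$, and $p$ has no zero in $|z|\geq r$}. Since $D'/D=p'/p-H'/H$, integration counterclockwise along $|z|=r$ gives
\begin{equation}\label{eq:cauchy}
\frac{1}{2\pi i}\oint\frac{D'(z)}{D(z)}\frac{\rd z}{1-z}
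=\frac{1}{2\pi i}\oint\frac{H'(z)}{H(z)}\frac{\rd z}{z-1}
-\frac{1}{2\pi i}\oint\frac{p'(z)}{p(z)}\frac{\rd z}{z-1}
=\frac{H'(1)}{H(1)} .
\end{equation}
Indeed, the integral involving $H$ is evaluated by Cauchy's formula. The one involving $p$ vanishes on enlarging the circle, because its integrand is analytic for $|z|\geq r$ and is $O(|z|^{-2})$ at infinity. Substituting \eqref{eq:cauchy} into \eqref{eq:mean}, with $\rd z=iz\,\rd\varphi$, completes the proof.
\end{proof}

As an illustration, take $K=1$. Then $p$ is a multiple of $z-1$, so the common value in \eqref{eq:cauchy} is $-D''(1)/(2D'(1))=\lambda^2\bbE[B^2]/(2(1-\rho))$. For exponential $B$ we obtain $Q(\rho)=\rho^2/(1-\rho)+\rho=\rho/(1-\rho)$, the familiar M/M/1 value.

\subsection{Comparison with Earlier Proofs}

Apart from the count of zeros and the averaging over time, the argument above consists of a geometric series bound, the telescoping sum \eqref{eq:factor}, a comparison of degrees, and the evaluation \eqref{eq:cauchy}. These replace the following steps.

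In the root based proof of \cite{seo2026}, stability comes from the Foster--Lyapunov criterion, and the generating function from an infinite system of differential equations in the elapsed time. The $K$ unknowns are eliminated by a normalized product over the roots, which is then differentiated at a removable singularity. The contour integral is evaluated separately, through residues at the $K-1$ interior roots and at a double pole, and the two answers are seen to coincide. In \eqref{eq:cauchy}, the two sides are identified without computing either of them.

A Wiener--Hopf proof first establishes the stationary distribution at block epochs. It then splits $\log(1-z^{-K}\alpha(z))$ into an inner and an outer part, and identifies the inner factor with the stationary generating function by Liouville's theorem or by ladder heights and duality. A differentiation and an integration by parts give the mean. A proof through Kac's formula identifies the stationary backlog with $\max_k S_k$ by time reversal, proves $\bbE[\max_k S_k]=\sum_{k\geq 1}\bbE[S_k^+]/k$ by rearranging increments, and converts the series into an integral. In both proofs, the count of zeros and the averaging over time remain as additional tasks. In ours, the averaging supplies the inner factor $H$, and the count shows that it does not vanish.

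\section{Conclusion}\label{sec:conclusion}

We have proved the count of zeros and the expected queue length formula of \cite{seo2026} for load less than one and block generation times with a finite exponential moment. The contour integral turns out to be Cauchy's formula for the logarithmic derivative of the generating function of one cycle. With $Q(\rho)$ defined by long-run time fractions, the proof also covers constant block times.

The brevity of the argument depends on the finite block capacity, which makes $p$ a polynomial. Unlike the methods of Kac, Spitzer, and Wiener and Hopf, it does not apply as it stands to random walks with unbounded downward jumps. We have also confined ourselves to the queue length, and have not revisited the analysis of bids and miners' fees in \cite{seo2026}.

\end{document}
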